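# Strong chain control sets of affine control systems: a threshold for universality

Claude

*Autonomous unpublished manuscript*

**Abstract.** For affine control systems on $\mathbb R^n$ with compact convex control range, we relate the possible configurations of strong chain control sets to the number $n_c$ of central directions in the Selgrade decomposition. For $n_c=1$ there are at most two strong chain control sets. For $n_c=2$ they are universal: given any control-affine system on a compact manifold, its chain control sets, multiplied by a line, are exactly the strong chain control sets of an affine system, with the same order. Polynomial flows on compact real algebraic sets are realized, up to a further circle factor, with a single control in $[-1,1]$. For rational coefficients and control range $[-1,1]^{12}$, existence and uniqueness of strong chain control sets are undecidable.

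*Keywords:* affine control system, strong chain control set, Selgrade decomposition, universality

*MSC:* 93B05, 37B20

## 1. Introduction

This paper asks which configurations of strong chain control sets can occur in an affine control system on $\mathbb R^n$,

$$\dot x(t)=A_0x(t)+a_0+\sum_{i=1}^m u_i(t)[A_ix(t)+a_i],\qquad u\in\mathcal U. \tag{1}$$

Here $A_i\in\mathbb R^{n\times n}$ and $a_i\in\mathbb R^n$. The set $\mathcal U$ consists of the measurable functions on $\mathbb R$ with values in a compact convex neighborhood $\Omega$ of $0\in\mathbb R^m$. The solutions are written $\psi(t,x,u)$.

Chain control sets are the maximal regions within which a system can be steered if arbitrarily small jumps are permitted; cf. Colonius and Kliemann [4]. On noncompact spaces they depend on the metric. Following Hurley [10], Colonius and Santana [6] bounded the jumps by arbitrary positive continuous functions. The resulting *strong chain control sets* are invariant under topological conjugacy. In [6] the problem of determining them for (1) is transferred to an open hemisphere of the Poincaré sphere, where it remains open.

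The known results suggest a finite classification. Uniformly hyperbolic affine systems have a unique chain control set [5], and so do linear control systems [8]. Nonhyperbolic systems can have several control sets [7], and [6, Example 3] has two strong chain control sets. The whole Poincaré sphere carries at most $2(n+1)$ chain control sets [6, Theorem 8].

We show that the answer depends on one integer. System (1) lifts to a bilinear system on $\mathbb R^{n+1}$, and exactly one Selgrade bundle of the lift does not lie at infinity [5]. We write $n_c+1$ for its dimension and call $n_c$ the *central dimension*. The uniformly hyperbolic case is $n_c=0$. Our results are as follows.

- If $n_c=1$, there are at most two strong chain control sets (Theorem 1). No accessibility or genericity assumption is needed.
- For each $d$ there are explicit affine equations on $\mathbb R^{3d+2}$, with $n_c=2$ and satisfying the accessibility rank condition, that realize every control-affine system on a compact submanifold of $\mathbb R^d$. For a suitable control range, their strong chain control sets are exactly the sets $E\times\{0\}\times\mathbb R$, where $E$ runs through the chain control sets of the given system. The order is preserved (Theorem 3).
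- For polynomial flows on compact real algebraic sets, one control with range $[-1,1]$ suffices, again with $n_c=2$. An additional circle factor appears (Theorem 4). In particular, every finite partial order is realized by a single-input system.
- For rational coefficients, $\Omega=[-1,1]^{12}$ and $n_c=2$, no algorithm decides whether a strong chain control set exists, or whether it is unique (Theorem 5).

Thus the problem posed in [6] contains the determination of the chain control sets of all control-affine systems on compact manifolds, and two is the least central dimension for which this happens. Ordinary chains do not detect any of this structure. In our examples all strong chain control sets lie in one chain control set in $\mathbb R^n$, and hence in one chain control set on the closed hemisphere. The examples are specially constructed, and we make no claim about generic systems.

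The construction starts from the shear flow $\dot V=0,\ \dot W=V$ of [6, Example 1]. Strong chains cannot lower $V$ through a level $V\ne0$. If $V$ integrates a nonnegative penalty, then the penalty must vanish on strongly chain recurrent trajectories. Nonlinear dynamics can be imposed in this way. The penalty is built into an affine system by transporting polynomials along a stable linear system.

The linear action on polynomials goes back to Carleman. Krener [12] used it to approximate nonlinear systems by bilinear ones, whereas our realization is exact and concerns infinite time. Our use of the word universality follows results for other classes of equations, such as Tao [19]. The proof of Theorem 1 uses prolongations in the sense of Auslander [3]. Its last step follows Minguzzi [14], who applied Levin's theorem [13] to the stable causality of spacetimes. Theorem 4 needs an algebraic version of the embedding theorems of Takens [18] and Aeyels [1]; for a birational relative see Pogudin [15].

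Section 2 collects properties of strong chains and reduces the problem to the central bundle. Section 3 treats central dimension one. Section 4 contains the basic construction in central dimension two. It is applied to nonlinear control systems in Section 5, to single-input systems in Section 6, and to decision problems in Section 7.

**Notation.** The shift on controls is $\theta_tu=u(t+\cdot)$. The set $\mathcal U$ carries a metric for the weak\* topology. It is compact, and $\theta$ is chain transitive on it [4, Chapter 4]. Products carry the maximum metric.

## 2. Preliminaries

We first treat strong chains for flows, and then turn to control systems and the central bundle.

### 2.1. Strong chains for flows

Let $\phi$ be a continuous flow on a metric space $X$, and let $\mathcal P(X)$ be the set of continuous functions $X\to(0,\infty)$. For $\varepsilon\in\mathcal P(X)$ and $T>0$, an $(\varepsilon,T)$-chain from $x$ to $y$ consists of points $x_0=x,\dots,x_k=y$, $k\geq1$, and times $t_j\ge T$ with

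$$d(\phi_{t_j}x_j,x_{j+1})<\varepsilon(\phi_{t_j}x_j)\quad\text{for }0\le j<k.$$

We write $x\rightsquigarrow y$ if such chains exist for all $\varepsilon$ and $T$. This relation is transitive. For brevity, $x$ is called *recurrent* if $x\rightsquigarrow x$. The classes of mutually related recurrent points are the *components*, and they are ordered by $\rightsquigarrow$. On a compact space, constant functions $\varepsilon$ suffice and one obtains the usual chain recurrent components.

**Lemma 1** (Hurley [10, Lemma 2]). *Let $g:X\to Y$ be a continuous map of metric spaces and $\varepsilon\in\mathcal P(Y)$. There is $\delta\in\mathcal P(X)$ such that $d(x,x')<\delta(x)$ implies $d(g(x),g(x'))<\varepsilon(g(x))$.*

A closed set $C$ with $\varnothing\neq C\ne X$ is called a *trap* if $\phi_tC\subset\operatorname{int}C$ for all $t\ge1$.

**Lemma 2.**

*(i) Continuous maps that intertwine two flows preserve $\rightsquigarrow$.*

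*(ii) If $x\rightsquigarrow y$, then $\phi_sx\rightsquigarrow\phi_ty$ for all $s,t\in\mathbb R$. In particular, components are invariant.*

*(iii) The relation $\rightsquigarrow$ is closed. If $x_k\to x$ and $\phi_{t_k}x_k\to y$ with $t_k\to\infty$, then $x\rightsquigarrow y$.*

*(iv) A connected set of recurrent points lies in one component.*

*(v) For every trap $C$ there is $\varepsilon\in\mathcal P(X)$ such that, on each $(\varepsilon,2)$-chain starting in $C$, all later points lie in $\operatorname{int}C$. In particular, no point of $\partial C$ is recurrent.*

*Proof.* (i) This follows from Lemma 1.

(ii) Changing the first time of an $(\varepsilon,T+|s-t|)$-chain gives $\phi_{s-t}x\rightsquigarrow y$. Now apply (i) to the map $\phi_t$.

(iii) Let $x_k\rightsquigarrow y_k$ with $x_k\to x$ and $y_k\to y$. For large $k$, flow from $x$ for time $T$ and jump to $\phi_Tx_k$. By (ii) there is a chain from there to $\phi_{-T}y_k$. Then flow to $y_k$ and jump to $y$. For the second assertion, flow from $\phi_Tx_k$ to $\phi_{t_k}x_k$ and jump to $y$.

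(iv) Fix $\varepsilon$ and $T$. A chain remains a chain if its first or its last point is moved slightly. Hence, on the set of recurrent points, being joined by $(\varepsilon,T)$-chains in both directions is an equivalence relation with open classes.

(v) The closed sets $\phi_1C$ and $X\setminus\operatorname{int}C$ are disjoint, and $\phi_tC\subset\phi_1C$ for $t\ge2$. Take $\varepsilon(x)=d(x,\phi_1C)+d(x,X\setminus\operatorname{int}C)$. ∎

### 2.2. Control systems

Consider a control-affine system with smooth vector fields on a manifold $M$,

$$\dot y=X_0(y)+\sum_i\omega_i(t)X_i(y). \tag{2}$$

We assume that the control range is compact and convex and that the solutions $\varphi(t,y,\omega)$ exist for all times. Denote the space of controls by $\mathcal U_M$. The control flow $\Phi_t(\omega,y)=(\theta_t\omega,\varphi(t,y,\omega))$ on $\mathcal U_M\times M$ is continuous [4].

Controlled $(\varepsilon,T)$-chains with $\varepsilon\in\mathcal P(M)$ are defined as above, with an arbitrary control on each piece. They define a relation $\rightsquigarrow$ on $M$. Call a nonvoid set $E\subset M$ *admissible* if $x\rightsquigarrow y$ for all $x,y\in E$ and every point of $E$ lies on an entire trajectory contained in $E$. The *strong chain control sets* are the maximal admissible sets [6, Definition 4]. We write $E\preceq E'$ if the points of $E$ are related to those of $E'$. For compact $M$, the strong chain control sets are the chain control sets [6, Proposition 1].

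The next lemma is [6, Theorem 5] supplemented by the order, which we shall need.

**Lemma 3.** *Projection to $M$ is an order isomorphism from the components of $\Phi$ onto the strong chain control sets. The component over $E$ consists of the pairs whose trajectory stays in $E$.*

*Proof.* Chains for $\Phi$, with jump functions that do not depend on the control, project to controlled chains. Hence projections of components are admissible, and projection preserves the order.

Conversely, let $E\preceq E'$ be admissible, possibly equal. Let the trajectories of $(u,x)$ and $(v,y)$ stay in $E$ and $E'$, respectively. We claim that $(u,x)\rightsquigarrow(v,y)$.

Given $\varepsilon$ and $T$, put $\varepsilon_M(\cdot)=\min_{w}\varepsilon(w,\cdot)\in\mathcal P(M)$. For $s\ge2T$ choose a controlled $(\varepsilon_M,T)$-chain from $\varphi(s,x,u)$ to $\varphi(-s,y,v)$. Let $w$ be the concatenation of $u|_{(-\infty,s]}$, the controls of this chain, and $v|_{[-s,\infty)}$. Let $\tau$ be the time at which the origin of $v$ is reached in this concatenation.

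Flow from $(u,x)$ for time $T$ and replace $\theta_Tu$ by $\theta_Tw$. Using shifts of $w$, continue to $\varphi(s,x,u)$, along the controlled chain, and on to $(\theta_\tau w,y)$. Finally replace $\theta_\tau w$ by $v$. There are only two jumps in the control, and they occur over the fixed states $\varphi(T,x,u)$ and $y$. Their lengths tend to zero as $s\to\infty$, whatever controlled chain is chosen. This proves the claim.

By the claim, every admissible set lies in the projection of a component, different components have disjoint projections, and the order is reflected. The description of the component over $E$ also follows. ∎

### 2.3. The central bundle

Let $\Psi$ be the control flow of (1). Multiplying the vectors $a_i$ by an additional constant coordinate gives a linear flow $\Psi^1$ on $\mathcal U\times\mathbb R^{n+1}$. Complementary invariant subbundles $(\mathcal W,\mathcal W')$ are *exponentially separated* if there are $C,\mu>0$ with

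$$|\Psi^1_te|\le Ce^{-\mu t}|\Psi_t^1e'|,\qquad t\ge0,$$

for all unit vectors $e\in\mathcal W(u)$ and $e'\in\mathcal W'(u)$.

Selgrade's theorem ([17], [5, Theorem 4]) provides an invariant decomposition $\mathcal V_1\oplus\dots\oplus\mathcal V_\ell$ into continuous subbundles. The exponentially separated pairs are exactly the pairs $(\bigoplus_{i\le j}\mathcal V_i,\bigoplus_{i>j}\mathcal V_i)$. By [5, Theorem 12], exactly one of the $\mathcal V_i$ is not contained in $\mathcal U\times\mathbb R^n\times\{0\}$. It is denoted by $\mathcal V_c^1$. Collecting the slower bundles in $\mathcal V^-$ and the faster ones in $\mathcal V^+$, we have

$$\mathcal U\times\mathbb R^{n+1}=\mathcal V^-\oplus\mathcal V_c^1\oplus\mathcal V^+,\qquad n_c:=\dim\mathcal V_c^1-1 .$$

The set $\mathcal M=\{(u,x)\mid(u,x,1)\in\mathcal V_c^1\}$ is invariant under $\Psi$, and its fibers $\mathcal M(u)$ are affine subspaces of dimension $n_c$. Let $\Pi_u:\mathbb R^n\to\mathcal M(u)$ be the affine projection along $\mathcal V^-(u)\oplus\mathcal V^+(u)$. It is continuous in $u$ and satisfies

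$$\Pi_{\theta_tu}\psi(t,x,u)=\psi(t,\Pi_ux,u). \tag{3}$$

**Lemma 4.** *The flows $\Psi$ and $\Psi|_{\mathcal M}$ have the same components, with the same order.*

*Proof.* The vectors $(\Pi_u0,1)\in\mathcal V_c^1(u)$ have norm at most some constant $C$. All their images and preimages have norm at least $1$. Hence, for all $u$ and $t\ge 0$, the flow $\Psi_t^1$ stretches some vector of $\mathcal V_c^1(u)$ by a factor at least $1/C$, and some vector by a factor at most $C$. By exponential separation, $\mathcal V^-$ is uniformly contracted and $\mathcal V^+$ is uniformly expanded.

Write $x=\Pi_ux+x^-+x^+$ with $x^\pm\in\mathcal V^\pm(u)$. For large $T$, flowing for a time $t\geq T$ at least halves $|x^-|$ and at least doubles $|x^+|$. Given $\delta>0$, Lemma 1 provides $\varepsilon$ such that jumps change $|x^\pm|$ by less than $\delta$. On a closed $(\varepsilon,T)$-chain, the maxima $N^\pm$ of $|x^\pm|$ then satisfy

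$$N^-\le\tfrac12N^-+\delta,\qquad N^+\ge2N^+-\delta .$$

So recurrent points lie in $\mathcal M$. Now apply Lemma 2(i) to the inclusion of $\mathcal M$ and to the retraction $(u,x)\mapsto(u,\Pi_ux)$. ∎

If $n_c=0$, then $\mathcal M$ is a copy of $\mathcal U$. One recovers the known fact that there is exactly one strong chain control set, and that it is compact.

## 3. Central dimension one

Throughout this section $n_c=1$, and $\rightsquigarrow$ refers to $\Psi|_{\mathcal M}$. Define

$$\mathcal S^+=\{\xi\in\mathcal M\mid \xi\rightsquigarrow\eta\text{ for all }\eta\in\mathcal M\},\qquad \mathcal S^-=\{\eta\in\mathcal M\mid \xi\rightsquigarrow\eta\text{ for all }\xi\in\mathcal M\}.$$

These sets are closed and invariant, and each is void or a component. We will show that there are no other components.

Since $\mathcal U$ is contractible, we may identify $\mathcal M$ with $\mathcal U\times\mathbb R$ by a homeomorphism that is affine on fibers. Then

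$$\Psi_t(u,z)=(\theta_tu,g_{t,u}(z))$$

with increasing affine maps $g_{t,u}$. Let $H_{u,w}:\mathbb R\to\mathbb R$ be the affine map that represents $\Pi_w:\mathcal M(u)\to\mathcal M(w)$. It is continuous in $(u,w)$, and $H_{u,u}=\mathrm{id}$. Equation (3) gives

$$g_{t,w}\circ H_{u,w}=H_{\theta_tu,\theta_tw}\circ g_{t,u}\qquad\text{if }u=w\text{ on }[0,t]. \tag{4}$$

**Lemma 5.** *If $u=w$ on $[0,\infty)$ or on $(-\infty,0]$, then $H_{u,w}$ is bijective.*

*Proof.* Let $u=w$ on $[0,\infty)$, and let $\mathcal W$ be $\mathcal V^-$ or $\mathcal V^-\oplus\mathcal V_c^1$. Suppose that $\mathcal W(u)\ne\mathcal W(w)$. As the dimensions agree, there are $e\in\mathcal W(u)\setminus\mathcal W(w)$ and $e'\in\mathcal W(w)\setminus\mathcal W(u)$. Their forward solutions are the same for both controls. By exponential separation, the quotient of the norms of these solutions tends both to $0$ and to $\infty$, which is absurd.

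Hence $\mathcal V_c^1(u)$ and $\mathcal V_c^1(w)$ are complements of $\mathcal V^-(w)$ in the same space, and the assertion follows. The other case follows by time reversal. ∎

Let $J\subset\mathcal M\times\mathcal M$ be the closure of $\{(\xi,\Psi_t\xi)\mid t\ge1\}$. If $(\xi,\eta)\in J$, then $\eta$ lies on the orbit of $\xi$ or $\xi\rightsquigarrow\eta$. We say that $(\xi,\eta)$ *has slope* $\mu\in[0,\infty]$ if there are $(u_k,z_k)\to\xi$ and $t_k\ge1$ such that $\Psi_{t_k}(u_k,z_k)\to\eta$ and the slopes of the maps $g_{t_k,u_k}$ tend to $\mu$. Every pair in $J$ has at least one slope.

**Lemma 6.**

*(i) If $(\xi,\eta)$ and $(\eta,\zeta)$ have slopes $\mu,\nu\in(0,\infty)$, then $(\xi,\zeta)$ has slope $\mu\nu$, and the approximating times add.*

*(ii) If $(\xi,\eta)$ has slope $\infty$, then $\xi\in\mathcal S^+$. If it has slope $0$, then $\eta\in\mathcal S^-$.*

*(iii) If $(\xi,\xi)\in J$, then $\xi\in\mathcal S^+\cup\mathcal S^-$.*

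*Proof.* Write $\xi=(u,z)$ and $\eta=(v,z')$, and let $(u_k,z_k,t_k)$ approximate $(\xi,\eta)$. We pass to subsequences so that all approximating times converge in $[1,\infty]$.

(i) Let $v_k$ and $s_k$ be the controls and times for $(\eta,\zeta)$. The maps $g_{t_k,u_k}$ and $g_{s_k,v_k}$ converge to affine bijections $g$ and $g'$. Let $w_k$ equal $u_k$ up to time $t_k$, and $v_k(\cdot-t_k)$ afterwards.

Since $\theta_{t_k}u_k$ and $v_k$ both tend to $v$, so does $\theta_{t_k}w_k$. Moreover, $w_k\to u$. This is clear if $t_k\to\infty$, and otherwise it follows from continuity of the shift. In the same way, $\theta_{t_k+s_k}w_k$ and $\theta_{s_k}v_k$ have the same limit.

Apply (4) on both time intervals. All maps $H$ that occur tend to the identity. Hence $g_{t_k+s_k,w_k}\to g'\circ g$, which proves (i).

(ii) Let the slope be $\infty$. Then $t_k\to\infty$, and $g_{t_k,u_k}^{-1}$ tends locally uniformly to the constant $z$. Take any $w\in\mathcal U$ with $w=v$ on $(-\infty,0]$. Let $w_k$ equal $u_k$ up to time $t_k$, and $w(\cdot-t_k)$ afterwards. Then

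$$w_k\to u,\qquad \theta_{t_k}w_k\to w,\qquad H_{u_k,w_k}\to\mathrm{id},\qquad H_{\theta_{t_k}u_k,\theta_{t_k}w_k}\to H_{v,w}. \tag{5}$$

By (4) and Lemma 5, $g_{t_k,w_k}^{-1}(r)\to z$ for every $r\in\mathbb R$. Thus $\xi\rightsquigarrow(w,r)$ for every $r$.

The set $\{\zeta\mid\xi\rightsquigarrow\zeta\}$ is closed and invariant, and the shifts of the controls $w$ considered here are dense in $\mathcal U$. Hence $\xi\in\mathcal S^+$. The case of slope $0$ follows by time reversal.

(iii) By (ii) we may assume that $(\xi,\xi)$ has a slope $\mu\in(0,\infty)$. By (i) it has slope $\mu^j$, with approximating times at least $j$. A diagonal sequence yields slope $0$, $1$ or $\infty$ with $t_k\to\infty$. Only slope $1$ remains to be treated.

In that case $g_{t_k,u_k}\to\mathrm{id}$, so every point $(u,r)$ is recurrent. By Lemma 2(iv), $\xi\rightsquigarrow(u,r)$ for all $r$. Choose $w$ and $w_k$ as in (ii), with $v=u$. Equations (4) and (5) give $g_{t_k,w_k}\to H_{u,w}$, hence $(u,r)\rightsquigarrow(w,H_{u,w}(r))$. By Lemma 5, $\xi$ is related to the whole fiber over $w$. As in (ii), it follows that $\xi\in\mathcal S^+$. ∎

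We also use Levin's theorem ([13], [14, Theorem 3]). If $\mathcal R$ is a closed, reflexive and transitive relation on a second countable locally compact Hausdorff space, then there is a continuous real function $\lambda$ with $\lambda(\xi)\le\lambda(\eta)$ for $(\xi,\eta)\in\mathcal R$, and with strict inequality if $(\eta,\xi)\notin\mathcal R$.

**Theorem 1.** *Let (1) have central dimension one. Then every component of $\Psi$ equals $\mathcal S^+$ or $\mathcal S^-$. In particular, there are at most two strong chain control sets, and if there are two, they are comparable.*

*Proof.* With $\Delta$ denoting the diagonal, consider the closed reflexive relation

$$\mathcal R=\Delta\cup J\cup(\mathcal S^+\times\mathcal M)\cup(\mathcal M\times\mathcal S^-).$$

To prove transitivity, let $(\xi,\eta),(\eta,\zeta)\in\mathcal R\setminus\Delta$. We may assume that $\xi\notin\mathcal S^+$ and $\zeta\notin\mathcal S^-$. Every pair in $\mathcal R$ lies on one orbit or is related by $\rightsquigarrow$. Hence $\eta\notin\mathcal S^+\cup\mathcal S^-$. Both pairs therefore belong to $J$, and their slopes lie in $(0,\infty)$ by Lemma 6(ii). Lemma 6(i) gives $(\xi,\zeta)\in J$.

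Let $\lambda$ be given by Levin's theorem. It is constant on $\mathcal S^+$ and on $\mathcal S^-$. Let $\xi\notin\mathcal S^+\cup\mathcal S^-$ and $t\ge1$. If $(\Psi_t\xi,\xi)$ were in $\mathcal R$, then Lemma 6(i),(ii) would give $(\xi,\xi)\in J$, contrary to Lemma 6(iii). Thus $\lambda(\Psi_t\xi)>\lambda(\xi)$.

Fix such a point $\xi$, and choose $\gamma\in(\lambda(\xi),\lambda(\Psi_1\xi))$ outside the finite set $\lambda(\mathcal S^+\cup\mathcal S^-)$. Then $\{\lambda\ge\gamma\}$ is a trap that contains $\Psi_1\xi$ but not $\xi$. By Lemma 2(ii),(v), $\xi$ is not recurrent. Lemmas 3 and 4 complete the proof. ∎

**Example 1.** Let $n=1$ and $\Omega=[-1,1]$. The system $\dot x=2+u$ has no strong chain control set. The system $\dot x=u$ has one, namely $\mathbb R$. The system $\dot x=ux+1$ has two, namely $(-\infty,-1]$ and $[1,\infty)$. In all three cases $n_c=1$.

## 4. Central dimension two: the basic construction

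We first determine the components of a shear flow driven by a monotone cocycle. Then we realize such flows on central bundles.

Let $\theta$ be a flow on a compact metric space $\mathcal B$. Let $\sigma:\mathbb R\times\mathcal B\to\mathbb R$ be continuous, with

$$\sigma(t+s,b)=\sigma(t,b)+\sigma(s,\theta_tb),\qquad \sigma(t,b)\ge0\ \text{ for }t\ge0 .$$

The set $\mathcal Z=\{b\mid\sigma(\cdot,b)\equiv0\}$ is compact and invariant. Define a flow on $\mathcal B\times\mathbb R^2$ by

$$\Lambda_t(b,V,W)=\Big(\theta_tb,\ V+\sigma(t,b),\ W+tV+\int_0^t\sigma(s,b)\,ds\Big).$$

Along its orbits, $V$ is nondecreasing and $\dot W=V$.

**Proposition 1.** *The components of $\Lambda$ are exactly the sets $\mathcal C\times\{0\}\times\mathbb R$, where $\mathcal C$ is a component of $\theta|_{\mathcal Z}$. This correspondence is an order isomorphism.*

*Proof.* **Step 1: Traps.** Let $\chi:\mathbb R\to\mathbb R$ be continuous, and either positive and strictly decreasing, or negative and strictly increasing. We claim that $C_\chi=\{V\ge\chi(W)\}$ is a trap.

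Start in $C_\chi$ and let $t>0$. If $\chi>0$, then $V>0$ on $[0,t]$, so $W$ increases strictly and $\chi(W)$ decreases strictly. If $\chi<0$, then either $V(t)\ge0>\chi(W(t))$, or $V<0$ on $[0,t]$ and again $\chi(W)$ decreases strictly. Since $V$ does not decrease, $V(t)>\chi(W(t))$ in all cases.

Every point with $V\ne0$ lies on the boundary of such a trap. Hence recurrent points have $V=0$.

**Step 2: Chains incur little penalty.** Let $\xi=(b,0,W)$ and $\xi'=(b',0,W')$ be recurrent, with $\xi\rightsquigarrow\xi'$. Fix $T\ge2$ and $\delta>0$. Choose functions $\chi_\pm$ as in Step 1 with $0<\pm\chi_\pm<\delta$. Let $\varepsilon\le\delta$ be a jump function for which Lemma 2(v) holds for both traps.

An $(\varepsilon,T)$-chain from $\xi$ to $\xi'$ starts in $C_{\chi_-}$ and ends outside $C_{\chi_+}$. So all its points $(b_j,V_j,W_j)$ satisfy $|V_j|<\delta$. It follows that

$$d(\theta_{t_j}b_j,b_{j+1})<\delta,\qquad 0\le\sigma(t_j,b_j)<3\delta\qquad\text{for all }j. \tag{6}$$

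By inserting trivial jumps we may assume $t_j\in[T,2T]$. The same argument gives closed chains at $b$ and at $b'$. Repeating these, we extend $(b_j,t_j)$ to a sequence indexed by $\mathbb Z$ that satisfies (6).

**Step 3: Passage to $\mathcal Z$.** Keep $T$ fixed and let $\delta\to0$. Select any one point from each of these sequences, and give it the index $0$. A diagonal subsequence converges to a sequence with

$$\theta_{t_j}b_j=b_{j+1},\qquad\sigma(t_j,b_j)=0\qquad\text{for all }j\in\mathbb Z .$$

By monotonicity of $\sigma$, the limit point $b_0$ lies in $\mathcal Z$. Consequently $b,b'\in\mathcal Z$, and the distance of the chain points from $\mathcal Z$ tends to zero uniformly as $\delta\to0$.

Replace each chain point by a nearest point of $\mathcal Z$. Uniform continuity of $\theta$ on $[T,2T]\times\mathcal B$ shows that the jumps remain small. Thus $b\rightsquigarrow b'$ for $\theta|_{\mathcal Z}$. Taking $\xi'=\xi$ shows in particular that $b$ is recurrent for $\theta|_{\mathcal Z}$.

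**Step 4: The converse.** Each set $\mathcal Z\times\{0\}\times\{W\}$ is an invariant copy of $\mathcal Z$. So $b\rightsquigarrow b'$ in $\mathcal Z$ implies $(b,0,W)\rightsquigarrow(b',0,W)$. If $b$ is recurrent in $\mathcal Z$, then the line $\{b\}\times\{0\}\times\mathbb R$ consists of recurrent points. By Lemma 2(iv) it lies in one component. ∎

Now let $A\in\mathbb R^{d\times d}$ have $-1$ as its only eigenvalue, and let $B\in\mathbb R^{d\times m}$. Let $\mathrm{Pol}_k$ be the space of real polynomials in $\eta\in\mathbb R^d$ of degree at most $k$. For $u\in\mathbb R^m$ define a linear operator on this space by

$$(D_u\mathbf p)(\eta)=\langle\nabla\mathbf p(\eta),A\eta+Bu\rangle .$$

Let $K:\mathbb R^d\times\mathbb R^m\to\mathrm{Pol}_k$ be affine in each of its two arguments. The equations

$$\dot y=Ay+Bu,\qquad \dot{\mathbf p}=-D_u\mathbf p+K(y,u),\qquad\dot{\mathbf q}=-D_u\mathbf q+\mathbf p \tag{7}$$

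form a system of type (1) on $\mathbb R^d\times\mathrm{Pol}_k\times\mathrm{Pol}_k$. Put

$$V=\mathbf p(y),\qquad W=\mathbf q(y),\qquad P(y,u)=K(y,u)(y).$$

The transport terms cancel in the chain rule, so along trajectories

$$\dot V=P(y,u),\qquad \dot W=V. \tag{8}$$

Let $y_u$ denote the unique bounded solution on $\mathbb R$ of the first equation in (7), and set

$$\mathcal Z=\{u\in\mathcal U\mid P(y_u(t),u(t))=0\text{ for almost all }t\}. \tag{9}$$

**Theorem 2.** *Assume that $P\ge0$ on $\mathbb R^d\times\Omega$.*

*(i) System (7) has central dimension two.*

*(ii) For $u\in\mathcal Z$ there is a unique bounded trajectory with $V=W=0$, and its initial value $e(u)$ is continuous in $u$. The strong chain control sets are exactly the sets*

$$\{e(u)+(0,0,r)\mid u\in\mathcal C,\ r\in\mathbb R\},$$

*where $r$ is regarded as a constant polynomial and $\mathcal C$ is a component of $\theta|_{\mathcal Z}$. This correspondence is an order isomorphism.*

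*(iii) All strong chain control sets lie in one chain control set for the Euclidean metric.*

*Proof.* (i) The operator $-D_0$ preserves homogeneous polynomials of degree $j$, and its only eigenvalue on them is $j$. The operator $D_u-D_0$ lowers the degree. Hence the lift of (7) is triangular in a basis independent of $u$, and its diagonal is constant. The diagonal entries are $-1$, positive integers, and three zeros. The zeros belong to the additional coordinate and to the constant terms of $\mathbf p$ and $\mathbf q$.

A constant diagonal change of basis makes the off-diagonal entries arbitrarily small, uniformly on $\Omega$. By the roughness of exponential dichotomies [9], the Sacker–Sell spectrum [16] consists of the diagonal entries, with their multiplicities. So there is a continuous invariant splitting $\mathcal W^-\oplus\mathcal W^0\oplus\mathcal W^+$ with the following properties. The bundle $\mathcal W^-$ is uniformly contracted and $\mathcal W^+$ is uniformly expanded. The bundle $\mathcal W^0$ has dimension three, and growth on it is uniformly subexponential in both time directions.

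Thus $\mathcal W^0$ is a sum of consecutive Selgrade bundles. It admits no further exponential separation, so it is a single Selgrade bundle. Vectors in $\mathcal W^\pm$ tend to zero in one time direction, so their additional coordinate vanishes. Hence $\mathcal W^0=\mathcal V_c^1$.

(ii) By the proof of (i), $\mathcal M(u)$ consists of the initial values of the trajectories that grow subexponentially in both time directions. This forces $y=y_u(0)$.

The vectors $(0,r',r)$ with constant polynomials $r',r$ form an invariant plane for the homogeneous part, on which growth is at most linear. This plane is therefore the direction space of every $\mathcal M(u)$. Consequently

$$(u,y,\mathbf p,\mathbf q)\mapsto(u,\mathbf p(y),\mathbf q(y))$$

is a homeomorphism $\mathcal M\to\mathcal U\times\mathbb R^2$. Its inverse has the form

$$(u,V,W)\mapsto(u,e(u)+(0,V,W)) \tag{10}$$

with a continuous map $e$ on $\mathcal U$. By (8), it conjugates $\Psi|_{\mathcal M}$ and the flow $\Lambda$ for

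$$\sigma(t,u)=\int_0^tP(y_u(s),u(s))\,ds .$$

For $u\in\mathcal Z$, the curve $t\mapsto e(\theta_tu)$ is a bounded trajectory with $V=W=0$. It is the only one, since bounded trajectories lie in $\mathcal M$. Now apply Proposition 1 and Lemmas 3 and 4.

(iii) We may assume $\mathcal Z\ne\varnothing$. Choose $u\in\mathcal Z$ recurrent for $\theta|_{\mathcal Z}$. Fix constants $\varepsilon,T>0$ and a closed $(\varepsilon,T)$-chain in $\mathcal Z$ through $u$.

Run through this chain repeatedly, adding small jumps in $V$. In this way every point over $u$ is joined to a point over $u$ with $V=0$, and likewise can be reached from such a point. At $V=0$, small jumps move $W$ arbitrarily. Thus any two points over $u$ are joined by $(\varepsilon,T)$-chains.

Any chain in $\mathcal U$ lifts, without jumps in $(V,W)$, to a chain with prescribed initial point, and also to one with prescribed final point. Since $\mathcal U$ is chain transitive, $\Lambda$ is chain transitive for constant jump bounds. The map (10) is uniformly continuous, so the projection of $\mathcal M$ to the state space is chain controllable. It contains all strong chain control sets. ∎

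**Remark 1.** The map $x\mapsto(x,1)/|(x,1)|$ onto the open northern hemisphere of the Poincaré sphere preserves strong chain control sets [6, Corollary 2]. Hence all results of this paper hold on that hemisphere. The map is also Lipschitz. By (iii), the strong chain control sets of (7) therefore all belong to one chain control set on the closed hemisphere.

## 5. Realization of nonlinear control systems

Consider the following affine system, with state $(y,p,q,z_1,z_2)\in\mathbb R^{3d}\times\mathbb R^2$ and control $u=(v,\alpha,\beta)\in\mathbb R^d\times\mathbb R^d\times\mathbb R$:

$$\begin{aligned}
\dot y&=-y+v, &\qquad \dot z_1&=1+\beta-\langle\alpha,y\rangle-\langle v,p\rangle,\\
\dot p&=p+y-\alpha, & \dot z_2&=z_1-\langle v,q\rangle,\\
\dot q&=q+p.
\end{aligned}\tag{11}$$

Its coefficients depend only on $d$. The nonlinear system will enter through the control range alone.

**Theorem 3.** *Let (2) be a control-affine system on a compact submanifold $M\subset\mathbb R^d$. There is a compact convex neighborhood $\Omega$ of $0\in\mathbb R^{2d+1}$ for which system (11) has the following properties.*

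*(i) It has central dimension two and satisfies the accessibility rank condition everywhere.*

*(ii) Its strong chain control sets are exactly the sets $E\times\{0_{2d+1}\}\times\mathbb R$, where $E$ is a chain control set of (2). This correspondence is an order isomorphism.*

*(iii) Its trajectories in $M\times\{0_{2d+1}\}\times\mathbb R$ are exactly the curves $(y(t),0,z_2)$, where $y(\cdot)$ is a trajectory of (2) and $z_2$ is constant.*

*Proof.* System (11) is (7) with $k=1$, $A=-I$, $Bu=v$, and

$$\mathbf p(\eta)=\langle p,\eta\rangle+z_1,\qquad\mathbf q(\eta)=\langle q,\eta\rangle+z_2,\qquad K(y,u)(\eta)=\langle y-\alpha,\eta\rangle-\langle\alpha,y\rangle+1+\beta .$$

The penalty is

$$P(y,u)=|y-\alpha|^2+\kappa(u),\qquad\text{where }\kappa(u)=1+\beta-|\alpha|^2 .$$

Let $F(y)$ be the compact convex set of velocities of (2) at $y$, and put

$$\Gamma=\{(\alpha+f,\ \alpha,\ |\alpha|^2-1)\mid\alpha\in M,\ f\in F(\alpha)\}.$$

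Let $\Omega$ be the convex hull of $\Gamma$ and the closed Euclidean ball of radius $1/2$ about $0$. The function $\kappa$ vanishes on $\Gamma$ and is at least $1/4$ on the ball. For a convex combination $u=\sum\mu_ju^j$ with $\mu_j>0$, one has

$$\kappa(u)=\sum\mu_j\kappa(u^j)+\sum\mu_j|\alpha^j-\alpha|^2 .$$

Hence $\kappa\ge0$ on $\Omega$. Equality forces all $u^j$ to lie in $\Gamma$ and to have the same component $\alpha$. As $F(\alpha)$ is convex, the zero set of $\kappa$ in $\Omega$ is $\Gamma$. Thus Theorem 2 applies, and for $u\in\Omega$,

$$P(y,u)=0\iff y\in M\text{ and }u=(y+f,\ y,\ |y|^2-1)\text{ for some }f\in F(y). \tag{12}$$

(i) It remains to check the rank condition. Up to sign, the control vector fields are

$$\partial_{z_1},\qquad \partial_{p_i}+y_i\partial_{z_1},\qquad \partial_{y_i}-p_i\partial_{z_1}-q_i\partial_{z_2}.$$

The bracket of the first with the drift is $\partial_{z_2}$. The bracket of the second with the drift is $\partial_{p_i}+\partial_{q_i}$ modulo $\partial_{z_1}$ and $\partial_{z_2}$. Together these fields span the state space at every point.

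(iii) On the given set $V=0$, so $P=0$ almost everywhere along a trajectory in it. By (12), $\dot y\in F(y)$ almost everywhere. By Filippov's selection theorem, $y(\cdot)$ is a trajectory of (2). Also $\dot z_2=0$. Conversely, if $y(\cdot)$ solves (2), then $(y(t),0,z_2)$ solves (11) for the control

$$u=(y+\dot y,\ y,\ |y|^2-1). \tag{13}$$

(ii) By (12), $\mathcal Z$ consists exactly of the controls (13) that come from entire trajectories $y(\cdot)$ of (2). For these, $y_u=y$ and $e(u)=(y(0),0,0)$. By Theorem 2, the strong chain control sets are the sets

$$N(\mathcal C)\times\{0\}\times\mathbb R,\qquad N(\mathcal C)=\{y_u(0)\mid u\in\mathcal C\},$$

where $\mathcal C$ runs through the components of $\theta|_{\mathcal Z}$. We must identify the sets $N(\mathcal C)$ with the chain control sets of (2).

Formula (13) defines a surjective map $\pi:\mathcal U_M\times M\to\mathcal Z$ that intertwines the control flow of (2) and the shift. It is continuous, because locally uniform convergence of trajectories with uniformly bounded derivatives implies weak\* convergence of the derivatives. Let $\mathcal E$ be the component over a chain control set $E$. Then $\pi(\mathcal E)$ lies in a component $\mathcal C(E)$, and $E\mapsto\mathcal C(E)$ preserves the order, by Lemmas 2(i) and 3.

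Conversely, the uniformly continuous map $u\mapsto y_u(0)$ sends chains in $\mathcal Z$ to controlled chains in $M$. So $N(\mathcal C)$ is admissible and lies in a chain control set $E(\mathcal C)$, and $\mathcal C\mapsto E(\mathcal C)$ preserves the order.

Since $N(\mathcal C(E))\supset E$, maximality gives $N(\mathcal C(E))=E$. On the other hand, every $u\in\mathcal C$ is the image under $\pi$ of a pair whose trajectory stays in $E(\mathcal C)$. By Lemma 3, $\mathcal C(E(\mathcal C))=\mathcal C$. The two assignments are therefore mutually inverse, and (ii) follows. ∎

**Example 2.** Let $g\ge0$ be a smooth function whose zero set is a Cantor set in $(-1,1)$. Consider $\dot\vartheta=g(\cos\vartheta)\sin\vartheta$ on the unit circle in $\mathbb R^2$. The set $\{\cos\vartheta\le\gamma\}$ is a trap whenever $|\gamma|<1$ and $g(\gamma)>0$. Hence equilibria with different values of $\cos\vartheta$ lie in different components. Theorem 3 yields an accessible affine system on $\mathbb R^8$ with a continuum of strong chain control sets, all contained in one chain control set.

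## 6. Systems with a single control

The control range in Theorem 3 is in general not a polytope. We now show that, for polynomial flows, an interval suffices. The flow is encoded in the derivatives of one scalar signal. Since the penalty must be a polynomial, the image of this encoding has to be an algebraic set. This is the purpose of properness in the next lemma.

**Lemma 7.** *Let $f$ be a real polynomial vector field on $\mathbb R^D$ with no zeros in $\mathbb C^D$. Let $L$ be its Lie derivative and $N=4D+1$. There is a real polynomial $h$ such that*

$$\Theta_h=(h,Lh,\dots,L^{N-1}h):\mathbb C^D\to\mathbb C^N$$

*is injective and proper, and is an immersion on $\mathbb R^D$.*

*Proof.* Let $\mathcal H_k$ be the space of real polynomials in $\eta_1,\dots,\eta_D$ of degree at most $k$, with the monomial coefficients as coordinates. We show that, for large $k$, almost every $h$ in its unit cube works. We use the Wronskian identity

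$$\det\big(L^r(g_0g_1^{\,j})\big)_{0\le r,j<N}=\Big(\prod_{j<N}j!\Big)\,g_0^N\,(Lg_1)^{N(N-1)/2}. \tag{14}$$

**Step 1: Injectivity.** Let $x\ne x'$ in $\mathbb C^D$ and $k\ge2N$. Take for $g_0$ the $N$-th power of a complex affine function that vanishes at $x'$ but not at $x$. Take $g_1=\eta_i$, where $f_i(x)\ne0$. By (14), the map $h\mapsto\Theta_h(x)-\Theta_h(x')$ sends the complexification of $\mathcal H_k$ onto $\mathbb C^N$. Hence its real rank on $\mathcal H_k$ is at least $N$.

The semialgebraic set of triples $(x,x',h)$ with $x\ne x'$ and $\Theta_h(x)=\Theta_h(x')$ therefore has dimension at most $4D+\dim\mathcal H_k-N$. This is less than $\dim\mathcal H_k$, so its projection to $\mathcal H_k$ is a null set.

**Step 2: Immersion.** Let $x\in\mathbb R^D$ and $0\ne\zeta\in\mathbb R^D$. In flow box coordinates near $x$ one has $L=\partial_1$. The functionals $h\mapsto\partial_\zeta\partial_1^jh(x)$, $0\le j<N$, are linearly independent on $N$-jets, and hence on $\mathcal H_k$. Since $2D<N$, the same dimension count shows that almost every $\Theta_h$ is an immersion on $\mathbb R^D$.

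**Step 3: Properness.** We use maximum norms. The constants $C_1,\dots,C_4$ below do not depend on $k$ or $R$, and the implied constants in $O(\cdot)$ do not depend on $R$.

Let $R\ge2$ and $R\le|x|\le2R$. By the Nullstellensatz, $1$ lies in the ideal generated by the components of $f$. So $|f_i(x)|\ge R^{-C_1}$ for some $i$. Also $|x_l|\ge R$ for some $l$. Apply (14) with $g_0=\eta_l^{k-N+1}$ and $g_1=\eta_i$. This gives $N$ distinct monomials in $\mathcal H_k$ whose vectors $\Theta_h(x)$ form a matrix with determinant of modulus at least $R^{Nk-C_2}$.

By multilinearity, one can replace each row by its real or imaginary part so that the resulting real determinant has modulus at least $2^{-N}R^{Nk-C_2}$. Integrate first over the coefficients of these $N$ monomials. It follows that the set of $h$ in the unit cube with $|\Theta_h(x)|\le2R$ has measure

$$O(R^{\,N-Nk+C_2}),$$

uniformly in $x$.

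For $h$ in the unit cube, $\Theta_h$ has Lipschitz constant $O(R^{k+C_3})$ on $\{|x|\le2R\}$. So the shell $R\le|x|\le2R$ contains a set of $O(R^{2D(k+C_3)})$ points with the following property: if $|\Theta_h|\le R$ somewhere on the shell, then $|\Theta_h|\le2R$ at one of these points.

Hence the set of $h$ with $|\Theta_h|\le R$ somewhere on the shell has measure $O(R^{-(N-2D)k+C_4})$. For large $k$ this is $O(R^{-1})$. The Borel–Cantelli lemma, applied with $R=2^j$, shows that almost every $h$ satisfies $|\Theta_h(x)|\ge|x|/2$ for all large $|x|$. ∎

**Theorem 4.** *Let $M$ be a nonvoid compact real algebraic set that is invariant under the flow of a polynomial vector field $f$. There are an affine system*

$$\dot x=A_0x+a_0+u(t)[A_1x+a_1],\qquad u(t)\in[-1,1],$$

*on some $\mathbb R^n$, of central dimension two, and a closed topological embedding $\iota:M\times\mathbb S^1\times\mathbb R\to\mathbb R^n$ with the following property. The strong chain control sets are exactly the sets $\iota(E\times\mathbb S^1\times\mathbb R)$, where $E$ is a chain recurrent component of the flow on $M$. This correspondence is an order isomorphism. The strong chain control sets do not change if the control interval is enlarged.*

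*Proof.* Add three variables and put

$$\tilde f(x,s_1,s_2,s_3)=(f(x),\,-s_2,\ s_1,\ 1-s_1^2-s_2^2).$$

This field has no complex zeros, and it leaves the algebraic set $\tilde M=M\times\mathbb S^1\times\{0\}\subset\mathbb R^D$ invariant. Denote its flow on $\tilde M$ by $\phi$.

The components of $\phi$ are the sets $E\times\mathbb S^1$, in the same order. Indeed, chains in $\tilde M$ project to $M$, and chains in $M$ lift to $\tilde M$. The lift of a closed chain rotates the circle by some angle, and a suitable multiple of this angle is close to zero modulo $2\pi$. So the circle over a recurrent point consists of recurrent points, and Lemma 2(iv) applies.

Choose $h$ and $N$ for $\tilde f$ by Lemma 7. Put $d=N+1$ and $\hat\Theta=(\Theta_h,L^Nh)$. Let $\tilde M_{\mathbb C}$ be the complex zero set of real equations for $\tilde M$. The set $\hat\Theta(\tilde M_{\mathbb C})$ is constructible by Chevalley's theorem, and it is closed by properness. So it is a complex algebraic set.

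If $\hat\Theta(x)$ is real, then $\hat\Theta(\bar x)=\hat\Theta(x)$, and $x$ is real by injectivity. Hence

$$\hat\Theta(\tilde M)=\hat\Theta(\tilde M_{\mathbb C})\cap\mathbb R^d .$$

Summing the squared moduli of the equations, we obtain a real polynomial $P\ge0$ on $\mathbb R^d$ with zero set $\hat\Theta(\tilde M)$.

Choose $\rho>\max_{\tilde M}|(L+1)^dh|$. Write the scalar equation

$$\Big(\frac{d}{dt}+1\Big)^d\xi=\rho\,u$$

as $\dot y=Ay+Bu$ with $y=(\xi,\dot\xi,\dots,\xi^{(N)})$. Consider system (7) with $k=\deg P$ and with $K$ constant, equal to $P$. By (9), $u\in\mathcal Z$ if and only if $y_u(t)\in\hat\Theta(\tilde M)$ for all $t$.

For $x\in\tilde M$ define a control by

$$j(x)(t)=\rho^{-1}\big((L+1)^dh\big)(\phi_tx).$$

Then $y_{j(x)}(t)=\hat\Theta(\phi_tx)$. So $j:\tilde M\to\mathcal Z$ is continuous and injective, and it intertwines $\phi$ and the shift.

To prove surjectivity, let $u\in\mathcal Z$ and write $y_u(t)=\hat\Theta(x(t))$. The curve $x(\cdot)$ in $\tilde M$ is continuous. The first $N$ equations of $\dot y=Ay+Bu$ state that

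$$\frac d{dt}\Theta_h(x(t))=d\Theta_h(x(t))\,\tilde f(x(t)).$$

Composing with a smooth local left inverse of the immersion $\Theta_h$ gives $\dot x=\tilde f(x)$. Since $y_u$ determines $u$, it follows that $u=j(x(0))$.

Thus $j$ is a conjugacy. Theorem 2 gives the assertion with

$$\iota(x,r)=e(j(x))+(0,0,r).$$

This is a closed embedding, because the component $y=\hat\Theta(x)$ determines $x$, and $r=\mathbf q(y)$. Finally, the description of $\mathcal Z$ did not use the bound $|u|\le1$. So $\mathcal Z$ and the bounded trajectories over it are the same for every larger control interval. ∎

**Corollary 1.** *Every nonvoid finite partially ordered set is isomorphic to the ordered set of all strong chain control sets of an affine system with one control in $[-1,1]$ and central dimension two.*

*Proof.* Let $\prec$ be a strict partial order on $\{1,\dots,r\}$. Use coordinates $(x,s)\in\mathbb R^r\times\mathbb R$, and let $e_i$ be the unit vectors of $\mathbb R^r\times\{0\}$. Let $M$ be the union of the points $e_i$ and the ellipses

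$$M_{ij}=\{x_i+x_j=1,\ \ s^2=x_ix_j,\ \ x_l=0\text{ for }l\ne i,j\},\qquad i\prec j .$$

This algebraic set is invariant under

$$f=\sum_{i\prec j}x_ix_j\big[\,2s^2(\partial_{x_j}-\partial_{x_i})+s(x_i-x_j)\partial_s\big].$$

The equilibria in $M$ are the points $e_i$. On the rest of $M_{ij}$ the coordinate $x_j$ increases strictly, and the orbits run from $e_i$ to $e_j$.

For $0<\gamma<1$, each set $\{\sum_{l\succeq i}x_l\ge\gamma\}$ is a trap in $M$ or is all of $M$. Hence the components are the points $e_i$, and $e_i\rightsquigarrow e_j$ if and only if $i\preceq j$. Now apply Theorem 4. ∎

## 7. Undecidability

We use the following theorem of Kari [11]; cf. also [2, Section 4]. Let $U_1,\dots,U_r\subset\mathbb R^2$ be disjoint closed unit squares with integer corners, and let $f_1,\dots,f_r$ be rational affine maps of the plane. Define $f$ on $U=\bigcup U_i$ by $f|_{U_i}=f_i$. It is undecidable whether some forward orbit of $f$ stays in $U$ forever. By compactness, such an orbit exists if and only if there is a bi-infinite orbit in $U$.

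**Theorem 5.** *Consider systems (1) with rational coefficients, arbitrary $n$, control range $[-1,1]^{12}$ and central dimension two. No algorithm decides whether such a system has a strong chain control set. Among the systems that have one, no algorithm decides whether it is unique.*

*Proof.* Let $(n_{i1},n_{i2})$ be the lower left corner of $U_i$. For $\alpha,\beta,\gamma\in\mathbb R^2$ put

$$Q(\alpha,\beta,\gamma)=\prod_{i=1}^r\Big(|\beta-f_i(\alpha)|^2+\sum_{j=1}^2\big[(\alpha_j-n_{ij})(n_{ij}+1-\alpha_j)-\gamma_j^2\big]^2\Big).$$

There is $\gamma$ with $Q(\alpha,\beta,\gamma)=0$ if and only if $\alpha\in U$ and $\beta=f(\alpha)$. In that case $\gamma$ can be taken in $[0,1/2]^2$.

Consider signals $\xi=(c,s,\alpha,\beta,\gamma,\lambda_1,\dots,\lambda_4)$ with values in $\mathbb R^{12}$, subject to

$$\begin{gathered}
\dot c+s=0,\qquad\dot s-c=0,\qquad c^2+s^2-1=0,\\
\big((1+2c)^5+\lambda_1^2\big)\dot\alpha=0,\qquad\big((1-2c)^5+\lambda_2^2\big)\dot\beta=0,\\
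\big((10s-9)^5+\lambda_3^2\big)Q(\alpha,\beta,\gamma)=0,\qquad\big((-10s-9)^5+\lambda_4^2\big)Q(\beta,\alpha,\gamma)=0 .
\end{gathered}\tag{15}$$

Let $\xi$ be a $C^1$ solution on $\mathbb R$. After a time shift, $(c,s)=(\cos t,\sin t)$. Then $\alpha$ is constant on the intervals where $c>-1/2$, and $\beta$ is constant on those where $c<1/2$. Moreover, $\alpha\in U$ and $\beta=f(\alpha)$ when $s=1$, while $\beta\in U$ and $\alpha=f(\beta)$ when $s=-1$. Thus

$$\dots,\ \alpha(\pi/2),\ \ \beta(\pi/2)=\beta(3\pi/2),\ \ \alpha(3\pi/2)=\alpha(5\pi/2),\ \dots$$

is a bi-infinite orbit in $U$.

Conversely, let a bi-infinite orbit be given. Keep $\alpha,\beta,\gamma$ constant while $|c|\le1/2$, which includes all times with $|s|>9/10$. Move $\beta$ and $\gamma$ to their next values while $c\geq1/2$, and move $\alpha$ and $\gamma$ while $c\leq-1/2$. Use a fixed $C^2$ interpolation profile for these moves. For a factor $g^5+\lambda_i^2$ in (15), put $\lambda_i=\max(0,-g)^{5/2}$. This gives a $C^2$ solution of (15). Each component of $(\frac d{dt}+1)^2\xi$ is bounded by an integer $\rho$ that can be computed from $U$.

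Write $(\frac d{dt}+1)^2\xi=\rho u$ as $\dot y=Ay+Bu$ with $y=(\xi,\dot\xi)$. Let $P(y)$ be the sum of the squares of the left-hand sides in (15). System (7) with $K\equiv P$ has rational coefficients, computable from the given data. We have shown that $\mathcal Z\ne\varnothing$ if and only if $f$ has a bi-infinite orbit in $U$. By Theorem 2, this is equivalent to the existence of a strong chain control set.

For the second assertion, replace $P(y)$ by $|y|^2P(y)$. The zeros of $P$ satisfy $|y|\ge1$, so this adds to $\mathcal Z$ exactly the isolated point $u=0$. A strong chain control set now always exists. It is unique if and only if $f$ has no bi-infinite orbit in $U$. ∎
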